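# NONCOMPUTABLE SOLUTIONS OF $P_0$ COMPLEMENTARITY PROBLEMS: THE CRITICAL DIMENSION IS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Facchinei and Kanzow proved that the iterates of a regularization method approach the solution set of a smooth $P_0$ complementarity problem whenever this set is nonempty and bounded. We show that no algorithm can add a rate to this guarantee. We construct one computable $C^\infty$ $P_0$-function on $\mathbb R^4$ whose complementarity problem has a nonempty and bounded solution set, but no computable solution. On this problem, no Turing machine, even a randomized one, has a positive probability of approaching the solution set at a computable rate. The dimension is optimal: in at most three variables, every computable $P_0$ problem with a nonempty and bounded solution set has a computable solution.

**Key Words:** Nonlinear complementarity problem, $P_0$-function, regularization method, rate of convergence, computable analysis.

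## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a point of the set

$$\mathcal S:=\{x\in\mathbb R^n \mid x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}.$$

Facchinei and Kanzow [7] carried the Tikhonov regularization method over from monotone functions to $P_0$-functions. If $F$ is a continuously differentiable $P_0$-function and $\mathcal S$ is nonempty and bounded, their inexact method generates a sequence with $\operatorname{dist}(x^k|\mathcal S)\to0$ [7, Theorem 5.4]. They emphasize that a solution can therefore be computed under these assumptions alone. Later work treats continuous functions on boxes [14], convergence of the whole trajectory for polynomial functions [16], and error bounds under additional hypotheses [17].

The theorem of [7] does not say how many iterations give a prescribed accuracy. We ask whether any method can supply this information. The method may be designed for the single problem at hand, and the rate may be arbitrarily slow, provided it is computable.

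For a solvable monotone problem with computable $F$, the answer is positive in every dimension. Its solution set is convex and hence contains a *computable* point, that is, a point which some program approximates to any requested accuracy [9, 12]. For $P_0$-functions with a nonempty and bounded solution set, we prove the following.

(a) There is a computable $C^\infty$ problem in $\mathbb R^4$ without a computable solution. In fact, each of its solutions, used as an oracle, allows one to solve every solvable computable complementarity problem of any dimension.

(b) On the same problem, no deterministic or randomized Turing machine has a positive probability of achieving $\operatorname{dist}(x^k|\mathcal S)\le r_k$ for all large $k$, where $r_k\to0$ is any computable sequence.

(c) For $n\le3$, every computable problem of this class has a computable solution.

The known barriers for finite-dimensional convex problems are of a different kind. They concern a particular iteration, or one algorithm that must serve a whole class of inputs [2, 12]. The closest predecessors of (a) are the examples of Orevkov [13] and Baigger [1]: computable self-maps of the square without computable fixed points; see also [5]. By (c), this planar phenomenon cannot occur in our class. On the other hand, (c) does not follow from the known connectedness of $\mathcal S$ [6]. Indeed, Kihara [8] found a contractible compact planar set which is the zero set of a computable function and has no computable point. We are not aware of earlier results on the existence of computable solutions for $P_0$ problems.

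Section 2 collects the tools from computability theory. The example is constructed in Section 3, and (a) and (b) are proved in Section 4. Section 5 contains the proof of (c), and Section 6 some final remarks.

## 2 Preliminaries

A function $F$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)[F_i(x)-F_i(y)]\ge0$. A continuously differentiable function on $\mathbb R^n$ has this property if all principal minors of its Jacobian are nonnegative everywhere [11, Corollary 5.3].

We use the Turing model of computable analysis [18].

**Definition 2.1**

*(a) A point $x\in\mathbb R^n$ is* computable *if some program, given $k$, returns a rational vector within $2^{-k}$ of $x$.*

*(b) A function $F$ is* computable *if some program approximates $F(x)$ to any requested accuracy from rational approximations of $x$.*

*(c) An open set is* c.e. *if it is the union of a computably enumerable family of open rational boxes. A compact set is* co-c.e. *if its complement is c.e.*

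Computable functions are continuous, and their zero sets, intersected with closed rational boxes, are co-c.e. Co-c.e. compact sets remain so under coordinate projections and under intersection with a hyperplane $x_i=c$ for computable $c$. A description of such a set always includes a bound on its size. A property is *semidecidable* if some program halts exactly when the property holds.

**Lemma 2.2** *Let $K$ be a co-c.e. compact set.*

*(a) For c.e. open $V$, the inclusion $K\subset V$ is semidecidable from descriptions of $K$ and $V$. In particular, if a computable function $f$ has no zero on $K$, a positive lower bound for $\|f\|$ on $K$ can be computed.*

*(b) Isolated points of $K$ are computable. If $K$ is a singleton, its element can be computed from a description of $K$.*

*(c) Let $V_0,V_1$ be disjoint c.e. relatively open subsets of a compact rational interval, each containing an endpoint. Then some computable point of the interval belongs to neither set.*

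**Proof.** Parts (a) and (b) are standard [18]. In (c), we are done if some rational point lies in neither set. Otherwise we can decide, for each rational point, which set contains it. Bisection then gives a computable point in the closure of both sets, and such a point belongs to neither. □

The next result is essentially known; see [9] for the convex case. It shows that our example can be neither monotone nor analytic.

**Proposition 2.3** *Let $F$ be computable and either monotone or real analytic. If $\mathcal S\ne\emptyset$, then $\mathcal S$ contains a computable point.*

**Proof.** Let $K\neq\emptyset$ be the intersection of $\mathcal S$ with a large rational box. It is convex or compact semianalytic, so it has finitely many components [4]. Its projection to the first axis therefore contains a rational number or is finite. In both cases the projection contains a computable number $c$. Repeat the argument with $K\cap\{x_1=c\}$ and the next coordinate. □

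We call a real vector *universal* if, with its approximations as an oracle, one can compute a point of each nonempty co-c.e. compact set in each $\mathbb R^n$. (In computability theory, such a vector is said to have PA degree.) A universal vector computes a solution of every solvable NCP with a computable function. It is not computable, since there are nonempty co-c.e. compact sets without computable points. A vector which computes the halting set is universal, because the halting set decides whether a closed rational box meets a given co-c.e. compact set.

A *randomized algorithm* is a Turing machine with a fair coin; it need not halt. Part (b) of the next lemma is a version of an argument of Levin [10]; see also Bienvenu and Porter [3, Section 7.1].

**Lemma 2.4** *There is a nonempty co-c.e. compact set $C\subset[0,1]$ with the following properties.*

*(a) Every element of $C$ is universal.*

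*(b) Let $\xi(q,\delta)$ be the rational output of a randomized algorithm whose inputs are an integer $q\geq1$ and a rational $\delta>0$. Then there is a computable sequence of rationals $\delta_q\in(0,1/3]$ such that*

$$\Pr\big[\xi(q,\delta_q)\text{ is defined and }\operatorname{dist}(\xi(q,\delta_q)|C)\le\delta_q\big]\le2^{-q}\quad\text{for all }q.$$

**Proof.** We define a partial computable function $\psi$ from the positive integers to $\{0,1\}$ and put

$$C:=\Big\{\sum_{j\ge1}2\omega_j3^{-j}\ \Big|\ \omega\text{ is a binary sequence extending }\psi\Big\}.$$

On the even integers, let $\psi$ list the values of all partial computable $\{0,1\}$-valued functions.

Let $K$ be a nonempty co-c.e. compact set. Consider the program which takes a rational box split into two closed halves, searches for a half that misses $K$, and names the other half. If the box meets $K$, every total $\{0,1\}$-valued extension of this program names a half that meets $K$. Each element of $C$ computes such an extension, so repeated halving proves (a).

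Next reserve disjoint blocks $B(e,q)$ of $2^{q+1}$ odd integers, one for each randomized program $e$ and each $q$. Let $h:=\max B(e,q)$ and $\delta_q:=3^{-h-1}$. An output of program $e$ on input $(q,\delta_q)$ is within $\delta_q$ of at most one of the $2^h$ intervals of generation $h$ of the middle-thirds Cantor set. Call the output *admissible* if there is such an interval and its binary address agrees with the values of $\psi$ defined so far on $B(e,q)$.

Simulate the program on all finite sequences of coin tosses. Whenever the admissible outputs found so far have probability greater than $2^{-q}$, define $\psi$ at a new position of the block so that at least half of this probability becomes inadmissible. This happens fewer than $2^{q+1}$ times, so the block is never exhausted. In the end, the admissible outputs have probability at most $2^{-q}$. They include all outputs within $\delta_q$ of $C$. □

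We fix this set and write $C=\bigcap_\ell C^\ell$. Here $C^\ell$ is the union of the intervals of generation $\ell$ that are consistent with the first $\ell$ steps of the enumeration of $\psi$. Thus $[0,1]=C^0\supset C^1\supset\cdots$, and each $C^\ell$ is a nonempty finite union of nondegenerate closed rational intervals.

We also fix $\rho(t):=e^{-1/t}$ for $t>0$ and $\rho(t):=0$ for $t\le 0$. All derivatives of $\rho$ are bounded and computable, and $\rho$ and $\rho'$ take values in $[0,1]$.

Without the boundedness of $\mathcal S$, a counterexample is immediate.

**Example 2.5** Let the rational intervals $(a_j,b_j)$ enumerate $\mathbb R\setminus C$, and put $d(t):=\sum_j2^{-j}\rho(t-a_j)\rho(b_j-t)$. Then $F(x):=(-d(x_2),0)$ is a computable $P_0$-function, and $\mathcal S=\mathbb R_+\times C$ has no computable point.

## 3 Construction of a Four-Dimensional Problem

We view $\mathbb R^4$ as a product of two planes and write $x=(x_{[1]},x_{[2]})$. Indices of planes are read modulo 2, so $x_{[k]}$ is defined for every $k\geq1$. The same convention applies to the objects $\alpha_\nu,P_\nu,T_\nu,a_\nu,g_\nu,m_\nu$ attached below to plane $\nu$. For $u\in\mathbb R^2$ and $D\subset\mathbb R$, put

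$$s(u):=\tfrac12(u_1+u_2),\qquad \Gamma(D):=(D\times\mathbb R)\cup(\mathbb R\times D).$$

The grid $\Gamma(C)$ is connected and has no computable point. Grids of this kind underlie the examples in [13, 1].

Our solution set is organized in levels $k=1,2,\dots$, which alternate between the two planes. At level $k$, either $x_{[k]}$ lies on a scaled copy of the grid, or $x_{[k+1]}$ is forced down to the next level. The levels accumulate at a point, which we make noncomputable by moving it whenever a program halts. This last device goes back to Specker [15]; a related movement of the vertex of a fan is used in [8].

We first generate some rational data in stages. At any time, the data consist of:

- for each plane $\nu$, a number $\alpha_\nu$ and a finite set $P_\nu\subset\mathbb Q^2$ of *pins*;
- for each level $k\ge1$, a nondegenerate closed interval $I_k$ and a nonempty finite union $D_k\subset I_k$ of nondegenerate closed intervals;
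- a finite list of *cuts* $(k,R,\sigma)$, each either *live* or *dead*, where $k$ is a level, $R$ is a compact rational rectangle in plane $k$, and $\sigma\in\mathbb Q$.

We write $t_k:=\max D_k$ and denote by $\lambda_k$ the increasing affine map of $[0,1]$ onto $I_k$. The *corridor* $T_\nu$ is the closed set of points that are comparable, in the componentwise order, with every pin in $P_\nu$. A cut will exclude the points with $x_{[k]}\in\operatorname{int}R$ and $s(x_{[k+1]})>\sigma$ from the solution set.

Fix a computable enumeration $e_1,e_2,\dots$ of the halting set $\mathcal H\subset\{1,2,\dots\}$ without repetitions. Fix also a computable enumeration of the compact rational rectangles.

**Construction 3.1** *Start without pins or cuts, with $\alpha_1=\alpha_2=1$ and $D_k=I_k=[1+2^{-k-1},1+2^{-k}]$. At stage $\ell=1,2,\dots$, put $e:=e_\ell$ and perform the following steps.*

*(S.1) For each $k\in\{e,e+1\}$, choose a rational $\alpha<t_k$ such that $[\alpha,t_k]\subset D_k$ and*

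$$R\cap T_k\cap\{s\ge\alpha\}=\emptyset$$

*for the rectangles $R$ of all live cuts of levels $k,k+2,k+4,\dots$. Set $\alpha_k:=\alpha$ and*

$$D_{k+2j}:=I_{k+2j}:=\alpha+(t_k-\alpha)\,[2^{-2j-1},2^{-2j}]\qquad(j\ge0).$$

*Then declare all cuts of level at least $e$ dead.*

*(S.2) For each $k\le\ell$, replace $D_k$ by $\lambda_k(C^\ell)$. If $t$ and $t'$ are the old and new values of $t_k$, add the pins $(t,t)$, $(t,t')$ and $(t',t')$ to $P_k$.*

*(S.3) For each $k\le\ell$, and each rectangle $R$ among the first $\ell$ which satisfies $R\subset\{s<t_k\}$ and $R\cap\Gamma(D_k)=\emptyset$, append the live cut $(k,R,t_{k+1})$.*

**Lemma 3.2** *The construction can be carried out effectively, and the following statements hold throughout.*

*(a) $\alpha_k<\min I_k$, $\ \max I_{k+2}<\min I_k$, and $\max I_k\le\alpha_k+2^{-k}$ for every $k$.*

*(b) Each $P_\nu$ is totally ordered. For every $k$, each pin in $P_k$ is either $\ge(t_k,t_k)$ or $\le(\min I_k,\min I_k)$.*

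*(c) A live cut $(k,R,\sigma)$ satisfies $\sigma\ge t_{k+1}$, $\ R\cap\Gamma(D_k)=\emptyset$, and $R\cap T_k\cap\{s\ge t_k\}=\emptyset$.*

*(d) A dead cut $(k,R,\sigma)$ satisfies $R\cap T_k\cap\{s\ge\alpha_k\}=\emptyset$.*

**Proof.** The statements hold initially. We show that each step preserves them, noting that corridors can only shrink.

Consider (S.1). By (a) and (c), the finitely many compact sets $R\cap T_k$ in question lie in $\{s<t_k\}$. Hence every rational $\alpha<t_k$ close enough to $t_k$ is suitable. Suitability is decidable, since all sets involved are finite unions of rational polyhedra.

The number $\alpha$ and the new intervals lie in the old $I_k$. Thus $\alpha_k$ increases, and (a) and (b) persist. The values $t_1,\dots,t_{e+1}$ and the sets $D_1,\dots,D_{e-1}$ do not change, so (c) persists for the cuts that remain live. Statement (d) follows from the choice of $\alpha$.

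In (S.2), the set $D_k$ shrinks, so $t'\le t$ and both numbers belong to the old $D_k$. The new pins are ordered and lie in $[t',t]^2\subset I_k^2$. Together with (a), this preserves (b).

Now let $u$ belong to the new corridor, with $t'\le s(u)\le t$. Comparability with $(t',t')$ and $(t,t)$ gives $u\in[t',t]^2$. Comparability with $(t,t')$ then gives $u_1=t$ or $u_2=t'$. So $u$ lies in the old $\Gamma(D_k)$, which is disjoint from the rectangles of all live cuts of level $k$. This preserves (c), and (d) is clearly preserved.

Finally, the cuts added in (S.3) satisfy (c) by definition. □

The next observation is responsible for the $P_0$-property.

**Lemma 3.3** *When a cut $(k,R,\sigma)$ is appended, every earlier cut $(k',R',\sigma')$ with $k'\not\equiv k \pmod 2$ satisfies*

$$R\subset\{s<\sigma'\}\qquad\text{or}\qquad R'\cap T_{k+1}\cap\{s\ge\sigma\}=\emptyset. \tag{1}$$

**Proof.** We have $\sigma=t_{k+1}>\alpha_{k'}$. If the earlier cut is dead, Lemma 3.2 (d) gives the second alternative. If it is live and $k'\ge k+1$, then $t_{k'}\le\sigma$, and Lemma 3.2 (c) gives the second alternative. If it is live and $k'\le k-1$, then $\sigma'\ge t_{k'+1}\ge t_k$, and the first alternative holds. □

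A superscript $\ell$ will denote a value at the end of stage $\ell$. The numbers $\alpha_\nu^\ell$ are nondecreasing and bounded, with limit $\alpha_\nu^*$. The interval $I_k$ changes only when $e_\ell\le k$, so it reaches a final value $I_k^*$. Let $C_k\subset I_k^*$ be the corresponding affine copy of $C$. For large $\ell$, the sets $D_k^\ell$ decrease to $C_k$, and $t_k^\ell$ decreases to $t_k^*:=\max C_k$. The sequence $t_1^\ell$ is nonincreasing from the start. By Lemma 3.2 (a),

$$\alpha_k^*\le t_k^*\le\alpha_k^*+2^{-k}. \tag{2}$$

We now turn these data into a function. Let $p^1,p^2,\dots$ list the pins of plane $\nu$ as they are added, and put

$$a_\nu(u):=\sum_{j\ge1}2^{-j}\big[\rho(u_1-p_1^j)\rho(p_2^j-u_2)-\rho(p_1^j-u_1)\rho(u_2-p_2^j)\big].$$

Then $\partial_1a_\nu\ge0\ge\partial_2a_\nu$. Two terms cannot have opposite signs at the same point, since their pins would be incomparable. Hence the zero set of $a_\nu$ is $T_\nu^*:=\bigcap_\ell T_\nu^\ell$.

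With $\beta_1^\ell:=t_1^\ell$ and $\beta_2^\ell:=2$, put

$$g_\nu(t):=\sum_{\ell\ge1}2^{-\ell}\big[\rho(t-\beta_\nu^\ell)-\rho(\alpha_\nu^\ell-t)\big].$$

The functions $g_1$ and $g_2$ are nondecreasing, with zero sets $[\alpha_1^*,t_1^*]$ and $[\alpha_2^*,2]$.

For the $j$th cut $(k,R,\sigma)$, compute a rational $\eta_j\in(0,1/2]$ such that

$$|a_{k+1}|\ge\eta_j\quad\text{on }R'\cap\{s\ge\sigma\} \tag{3}$$

for every earlier cut of the other parity which satisfies the second alternative in (1). This is possible by Lemma 2.2 (a). If $R=[b_1,c_1]\times[b_2,c_2]$, let $w_R(u):=\prod_{i=1}^2\rho(u_i-b_i)\rho(c_i-u_i)$, and define

$$f_j(x):=w_R(x_{[k]})\ \rho\big(s(x_{[k+1]})-\sigma\big)\ \rho\big(\eta_j^2-a_{k+1}(x_{[k+1]})^2\big).$$

Let $m_\nu(x)$ be the sum of the terms $2^{-j}f_j(x)$ over all cuts with $k+1\equiv\nu\pmod 2$. Finally, define $F:\mathbb R^4\to\mathbb R^4$ by

$$F_{[\nu]}(x):=\begin{pmatrix}M_\nu(x)+a_\nu(x_{[\nu]})\\ M_\nu(x)-a_\nu(x_{[\nu]})\end{pmatrix},\qquad M_\nu(x):=m_\nu(x)+g_\nu(s(x_{[\nu]})). \tag{4}$$

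**Proposition 3.4** *The function (4) is a $C^\infty$ $P_0$-function. It is bounded and computable, and so is each of its derivatives. Moreover, $m_1(x)m_2(x)=0$ for all $x$.*

**Proof.** Apart from the geometric weights, the terms of each series and their derivatives of any fixed order are uniformly computable and have bounds independent of the summation index. This proves smoothness, boundedness and computability.

Suppose that $m_1(x)m_2(x)>0$. Then $f_i(x),f_j(x)>0$ for two cuts of opposite parity, with $i<j$. Write these cuts as $(k',R',\sigma')$ and $(k,R,\sigma)$, respectively. Since $x_{[k]}\in R$ and $s(x_{[k]})>\sigma'$, the first alternative in (1) fails, so (3) applies. But $x_{[k+1]}\in R'\cap\{s>\sigma\}$, which makes the last factor of $f_j(x)$ zero. This is a contradiction.

Thus, at every point, one of the nonnegative functions $m_\nu$ vanishes, and so does its gradient. It follows that $F'(x)$ is block triangular at every $x$, although the order of the blocks depends on $x$. It remains to check the principal minors of the two diagonal blocks.

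Fix $\nu$ and the variables of the other plane. The formula for $M_\nu$ involves $x_{[\nu]}$ only through $a=a_\nu$ and $s$. Let $A$ and $B$ be its partial derivatives with respect to these two arguments. Then $B\ge0$ and $|A|\le\sum_j2^{-j}\,2\eta_j\le1$. The diagonal block is

$$\begin{pmatrix}(A+1)\partial_1a+B/2&(A+1)\partial_2a+B/2\\ (A-1)\partial_1a+B/2&(A-1)\partial_2a+B/2\end{pmatrix}.$$

Its diagonal entries are nonnegative, and its determinant is $B(\partial_1a-\partial_2a)\ge0$. Hence $F$ is a $P_0$-function. □

**Proposition 3.5** *For the function (4), the set $\mathcal S$ is nonempty and bounded. Every $x\in\mathcal S$ has the following properties.*

*(a) $s(x_{[\nu]})\ge\alpha_\nu^*$ for $\nu=1,2$.*

*(b) If $N\geq1$ and $x_{[k]}\notin\Gamma(C_k)$ for all $k<N$, then $s(x_{[N]})\le t_N^*$.*

**Proof.** Let $x\in\mathcal S$. We first show that $F(x)=0$. Put $u:=x_{[\nu]}$. If $u>0$, then $F_{[\nu]}(x)=0$ by complementarity. If $u_1=0<u_2$, then $a_\nu(u)\le0$, because all pins are positive. Also $M_\nu-a_\nu=0$ and $M_\nu+a_\nu\ge0$, so both expressions vanish. The case $u_2=0<u_1$ is symmetric. Finally, $u=0$ is impossible, since it gives $a_\nu=m_\nu=0$ and $M_\nu=g_\nu(0)<0$.

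Consequently, $x_{[\nu]}\in T_\nu^*$ and $M_\nu(x)=0$ for both $\nu$.

Suppose that $m_\nu(x)>0$. Then $g_\nu(s(x_{[\nu]}))<0$. Hence some cut $(k,R,\sigma)$ with $k+1\equiv\nu$ satisfies $x_{[k]}\in R$ and $\sigma<s(x_{[\nu]})<\alpha_\nu^*$. A live cut has $\sigma>\alpha_\nu$, so this cut eventually dies. Lemma 3.2 (d) now gives $s(x_{[k]})<\alpha_k^*$. Therefore $g_k(s(x_{[k]}))<0$ and $m_k(x)>0$, contradicting $m_1m_2=0$.

It follows that $m_\nu(x)=0$ and $g_\nu(s(x_{[\nu]}))=0$ for both $\nu$. This proves (a), the case $N=1$ of (b), and, since $x\ge0$, the boundedness of $\mathcal S$.

For the induction step in (b), assume that $s(x_{[k]})\le t_k^*$ and $x_{[k]}\notin\Gamma(C_k)$. The point $(t_k^*,t_k^*)\in\Gamma(C_k)$ is a limit of pins, so it is comparable with $x_{[k]}$. Hence $s(x_{[k]})<t_k^*$. Choose a rational rectangle $R\subset\{s<t_k^*\}$ which misses $\Gamma(C_k)$ and has $x_{[k]}$ in its interior. By compactness, the cut $(k,R,t_{k+1}^\ell)$ is appended at every sufficiently late stage $\ell$. Since $m_{k+1}(x)=0$ and $a_{k+1}(x_{[k+1]})=0$, we obtain $s(x_{[k+1]})\le t_{k+1}^\ell$. Letting $\ell\to\infty$ completes the induction.

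It remains to exhibit a solution. Let $x^*:=(\alpha_1^*,\alpha_1^*,\alpha_2^*,\alpha_2^*)>0$. By (2), each of its blocks is a limit of pins and thus lies in $T_\nu^*$. The terms $g_\nu$ vanish at $x^*$. A cut that never dies has $\sigma\ge\alpha_{k+1}^*$, and a cut that dies has $x_{[k]}^*\notin R$ by Lemma 3.2 (d). So all $f_j$ vanish at $x^*$, and $F(x^*)=0$. □

## 4 Behaviour of Arbitrary Methods

In this section, $F$ is the function (4). By Propositions 3.4 and 3.5, it satisfies the assumptions of [7, Theorem 5.4]. We begin by recording how the halting set enters the problem.

**Lemma 4.1** *For each $N\geq1$, the inequality*

$$\alpha_N^*<\min I_N^\ell \tag{5}$$

*holds for all large $\ell$. Whenever it holds, $N\in\mathcal H$ if and only if $N\in\{e_1,\dots,e_\ell\}$.*

**Proof.** The first assertion follows from $\alpha_N^*\le\max I_{N+2}^*<\min I_N^*$.

Suppose that some stage after $\ell$ has $e\le N$, and take the first such stage. The level $k\in\{e,e+1\}$ with the parity of $N$ satisfies $k\le N$, and its interval has not changed since stage $\ell$. Step (S.1) therefore raises $\alpha_N$ to at least $\min I_k^\ell\ge\min I_N^\ell$. So (5) fails. □

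**Theorem 4.2** *Every solution of NCP($F$) is universal. In particular, no solution is computable.*

**Proof.** Let $x\in\mathcal S$. If $x_{[k]}\in\Gamma(C_k)$ for some $k$, then a coordinate of $x$ is a rational affine image of an element of $C$, and Lemma 2.4 (a) applies.

Otherwise, Proposition 3.5 and (2) give $s(x_{[\nu]})=\alpha_\nu^*$ for both $\nu$. With $x$ as an oracle, we can then find for each $N$ a stage satisfying (5). Thus $x$ computes the halting set. □

This does not yet exclude a fast approach to the *set* $\mathcal S$ by iterates which move between different solutions. The following theorem does.

**Theorem 4.3** *Consider any randomized algorithm which outputs rational vectors $x^1,x^2,\dots$, and let $r_k\to0$ be a computable sequence of positive numbers. Then the probability that the output sequence is infinite and satisfies*

$$\operatorname{dist}(x^k|\mathcal S)\le r_k\quad\text{for all sufficiently large }k$$

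*is zero.*

**Proof.** Suppose not. Then, for some fixed $k_0$, the estimate holds for all $k\ge k_0$ with positive probability. By the Lebesgue density theorem, we can build a finite initial sequence of coin tosses into the algorithm so that this event $\Omega$ has probability greater than $0.9$.

Given a rational $\delta>0$, search for $k\ge k_0$ with $r_k<\delta$, and put $X(\delta):=x^k$. On $\Omega$, every $X(\delta)$ is defined and lies within $\delta$ of $\mathcal S$. We shall use these points to decide the halting set.

Encode pairs of positive integers $(N,\ell)$ by $q:=2^{N+3}3^\ell$. Let $\gamma>0$ be the smallest of the lengths of $I_1^\ell,\dots,I_{N+1}^\ell$ and the gap $\min I_N^\ell-\max I_{N+2}^\ell$. Define a randomized algorithm $\xi(q,\delta)$ as follows. It computes $X(\gamma\delta)$, independently chooses $k\le N+1$ and $i\in\{1,2\}$ uniformly, and applies $(\lambda_k^\ell)^{-1}$ to the $i$th coordinate of $X(\gamma\delta)_{[k]}$.

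Take $\delta_q$ from Lemma 2.4 (b), and put $\varepsilon:=\gamma\delta_q\le\gamma/3$ and $Y:=X(\varepsilon)$. Then

$$\Pr\big[\text{for some }k\le N+1,\text{ a coordinate of }Y_{[k]}\text{ is within }\varepsilon\text{ of }\lambda_k^\ell(C)\big]\le2(N+1)2^{-q}<0.1. \tag{6}$$

Say that $\ell$ *certifies* $N$ if

$$\Pr\big[Y\text{ is defined and }s(Y_{[N]})+\varepsilon<\min I_N^\ell\big]>1/2.$$

This relation is semidecidable, by simulation on all finite sequences of coin tosses.

If $\ell$ certifies $N$, the displayed event meets $\Omega$. Hence some $x\in\mathcal S$ has $s(x_{[N]})<\min I_N^\ell$, and Proposition 3.5 (a) yields (5).

Conversely, let $\ell$ be so large that $I_1,\dots,I_{N+2}$ are final. By (6), with probability greater than $0.8$ the point $Y$ lies within $\varepsilon$ of a solution $x$ with $x_{[k]}\notin\Gamma(C_k)$ for all $k\le N+1$. Since $x_{[N]}=x_{[N+2]}$, Proposition 3.5 (b) then gives

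$$s(Y_{[N]})+\varepsilon\le t_{N+2}^*+2\varepsilon\le\max I_{N+2}^\ell+\tfrac23\gamma<\min I_N^\ell.$$

So $\ell$ certifies $N$.

For each $N$, we can therefore find a certifying stage and decide whether $N\in\mathcal H$ by Lemma 4.1. This is impossible. □

The algorithm in Theorem 4.3 may evaluate $F$ and its derivatives to any precision, may contain the program for $F$, and may spend any finite time on an iteration. Both theorems extend to every $n>4$ by appending the components $F_i(x):=x_i$ for $i>4$.

## 5 Existence of Computable Solutions in Dimension Three

Throughout this section, $F:\mathbb R^n\to\mathbb R^n$ is a computable $P_0$-function with $\mathcal S$ nonempty and bounded. Differentiability is not needed, and the dimension is restricted only in the last theorem.

The proof has two parts. We first find a connected co-c.e. set of solutions in a hyperplane $x_i=c$. For $n=3$ this set is planar, and it determines a line on which bisection succeeds.

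Choose an integer $L$ with $\mathcal S\subset[0,L)^n$. Let $\Pi$ be the projection onto $B:=[0,L]^n$, and put

$$G(x):=x-\Pi(x-F(x)).$$

The component $G_i(x)$ is the median of $x_i-L$, $F_i(x)$ and $x_i$. It is nondecreasing in both $x_i$ and $F_i(x)$, so $G$ is a computable $P_0$-function. We need the following facts about its regularization, which are standard apart from computability; compare [6, 7, 14].

**Lemma 5.1** *For $\varepsilon>0$ and $z\in B$, the equation $G(x)+\varepsilon(x-z)=0$ has a unique solution $J_\varepsilon(z)$, and this solution lies in $B$. Moreover:*

*(a) $J_\varepsilon(z)$ is a computable function of $(\varepsilon,z)$, and $\|G(J_\varepsilon(z))\|\le\varepsilon\operatorname{diam}B$.*

*(b) If $z\ne z'$, then $(z_i-z_i')[J_\varepsilon(z)-J_\varepsilon(z')]_i>0$ for some $i$.*

*(c) The zero set of $G$ is $\mathcal S$, and $J_\varepsilon$ fixes each of its points.*

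**Proof.** The equation reads $x=(\Pi(x-F(x))+\varepsilon z)/(1+\varepsilon)$, so Brouwer's theorem gives a solution in $B$. Suppose that $x\ne x'$ solve it for $z$ and $z'$. The index supplied by the $P_0$-property of $G$ satisfies

$$(x_i-x_i')(z_i-z_i')\ge(x_i-x_i')^2>0.$$

This proves uniqueness. Since $x$ determines $z$, it also proves (b). Part (a) follows from the equation and Lemma 2.2 (b).

The zero set $Z$ of $G$ is a compact subset of $B$ and is fixed by $J_\varepsilon$. For $a,b\in Z$, the image of the segment $[a,b]$ under $J_\varepsilon$ joins $a$ to $b$. By (a), it lies in any prescribed neighbourhood of $Z$ when $\varepsilon$ is small. Hence $Z$ is connected. The nonempty set $\mathcal S=Z\cap[0,L)^n$ is open and closed in $Z$, so $Z=\mathcal S$. □

The next lemma uses the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem, in the spirit of the relation between $P$- and $S$-functions in [11]. We need its version for open sets. Assign a relatively open subset of a simplex to each vertex, in such a way that every face is covered by the sets of its vertices. Then all these sets have a common point.

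**Lemma 5.2** *Let $b\ne b'$ belong to $\mathcal S$, and let $\varepsilon,\theta>0$. There are an index $j$ with $b_j\ne b_j'$ and a path $\pi$ from $b$ to $b'$ in $B$ such that the $j$th coordinate of $J_\varepsilon\circ\pi$ stays within $\theta$ of the interval between $b_j$ and $b_j'$.*

**Proof.** Write $J:=J_\varepsilon$ and $\sigma_i:=\operatorname{sign}(b_i'-b_i)$. Choose $0<\delta<\|b-b'\|_\infty$ such that $\|z-z'\|_\infty\le\delta$ implies $\|J(z)-J(z')\|_\infty\le\theta/2$.

Start from $z^0:=b$. Given $z^m$, let $A_m:=\{i \mid |z_i^m-b_i'|>\delta\}$. If this set is nonempty, consider the simplex with vertices $z^m+\delta\sigma_i\mathbf e_i$, $i\in A_m$, where $\mathbf e_i$ is the $i$th unit vector. It lies in the box spanned by $b$ and $b'$. By Lemma 5.1 (b), its relatively open subsets

$$\{z \mid \sigma_i[J(z)-J(z^m)]_i>0\},\qquad i\in A_m,$$

satisfy the KKM hypothesis. Let $z^{m+1}$ be a common point.

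Each step reduces the $l_1$-distance to $b'$ by $\delta$, and the sets $A_m$ decrease. The process therefore ends with $A_M=\emptyset$ for some $M\ge1$. For $j\in A_{M-1}$, the numbers $\sigma_j[J(z^m)]_j$, $0\le m\le M$, increase from $\sigma_jb_j$ to at most $\sigma_jb_j'+\theta/2$. The polygon through $z^0,\dots,z^M,b'$ is the required path. □

**Proposition 5.3** *If $\mathcal S$ has no isolated point, then there are an index $i$ and a rational $c$ such that $\mathcal S\cap\{x_i=c\}$ contains a nonempty, connected, co-c.e. compact set.*

**Proof.** *Step 1: crossing numbers.* Fix a hyperplane $H=\{x_i=c\}$ with rational $c$. A *splitting* is a pair $(V,V')$ of disjoint finite unions of open rational boxes of $H$, possibly empty, which together cover $\mathcal S\cap H$. By Lemma 2.2 (a), the splittings can be enumerated. The sets $E=\mathcal S\cap V$ are exactly the open and closed subsets of $\mathcal S\cap H$.

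Given a splitting, let $W:=(\mathbb R^n\setminus H)\cup V\cup V'$. This is an open neighbourhood of $\mathcal S$. By Lemmas 2.2 (a) and 5.1, we can compute a rational $\varepsilon_0>0$ with $J_\varepsilon(B)\subset W$ for all $\varepsilon\le\varepsilon_0$.

A path in $W$ with endpoints outside $H$ has a crossing number with $V$ modulo 2. To obtain it, divide the path into pieces whose endpoints lie outside $H$ and each of which misses $V$ or $V'$. Then count the pieces that miss $V'$ and have their endpoints on opposite sides of $H$. This parity is unchanged by refinement and by small perturbations. Hence it is invariant under homotopies in $W$ that keep the endpoints outside $H$.

For $a,b\in\mathcal S\setminus H$, let $\chi_E(a,b)\in\mathbb Z_2$ be the crossing number of $J_\varepsilon\circ\pi$, where $\pi$ joins $a$ to $b$ in $B$ and $\varepsilon\le\varepsilon_0$. By homotopy invariance, it depends neither on $\pi$ nor on $\varepsilon$. Two splittings $(V_1,V_1')$ and $(V_2,V_2')$ with the same $E$ give the same value, as one sees by passing to $(V_1\cap V_2,V_1'\cap V_2')$. The definition yields the following properties.

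- The function $\chi_E$ is locally constant, and $\chi_E(a,b)+\chi_E(b,b')=\chi_E(a,b')$.
- The value $\chi_E(a,b)$ is additive over disjoint unions of sets $E$.
- If $a$ and $b$ lie on opposite sides of $H$, then $\chi_{\mathcal S\cap H}(a,b)=1$.

Call a nonempty relatively open set $A\subset\mathcal S\setminus H$ *flat for $H$* if all the functions $\chi_E$ vanish on $A\times A$.

*Step 2: some $H$ has a flat set on each side.* Suppose not. Then each $H$ bounds an open half-space containing no flat set for $H$. Call such a half-space *rough*. If two points have different $i$th coordinates, at least one of them lies in a rough half-space for the coordinate $i$.

Start with $A:=\mathcal S$, and go through $i=1,\dots,n$. If $A$ meets a rough half-space for the coordinate $i$, intersect $A$ with it, denote its boundary by $H_i$, and call $i$ *active*. Otherwise $x_i$ is constant on $A$. At the end, $A$ is nonempty and relatively open in $\mathcal S$.

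For active $i$, consider the pairs in $A\times A$ on which some $\chi_E$ belonging to $H_i$ is nonzero. They form an open set. This set is also dense: if it missed a nonempty open product $A'\times A''$, the first property above would make $A'$ flat for $H_i$. The pairs of distinct points are open and dense as well, since $\mathcal S$ has no isolated point.

Choose $(b,b')$ in all these finitely many sets. For sufficiently small $\varepsilon$, every path $J_\varepsilon\circ\pi$ from $b$ to $b'$ meets $H_i$ for every active $i$. Now apply Lemma 5.2 with $\theta$ smaller than the distances of $b$ and $b'$ from these hyperplanes. The resulting index $j$ is active because $b_j\ne b_j'$, but the resulting path misses $H_j$. This is a contradiction.

*Step 3: selection of a component.* Take $H$ from Step 2. Intersecting $\mathcal S$ with two small closed rational boxes, we obtain nonempty co-c.e. compact sets $K^-$ and $K^+$ inside flat sets on opposite sides of $H$. Each $\chi_E$ has a constant value $\mu(E)$ on $K^-\times K^+$. The function $\mu$ is additive, and $\mu(\mathcal S\cap H)=1$.

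Moreover, $\mu(E)$ can be computed from a splitting. For $z,z'\in B$, consider the image of the segment $[z,z']$ under $J_{\varepsilon_0}$. If its endpoints lie outside $H$, its crossing number can be computed by searching for a subdivision as in Step 1. Hence the pairs with crossing number 0 and those with crossing number 1 form two disjoint c.e. relatively open subsets of $B\times B$. Lemma 2.2 (a) finds the one that contains $K^-\times K^+$.

Enumerate all splittings $(V_m,V_m')$, $m\geq0$. Put $E_0:=\mathcal S\cap H$, and let $E_{m+1}$ be whichever of $E_m\cap V_m$ and $E_m\cap V_m'$ has $\mu=1$. A splitting for each $E_m$ is obtained by finite unions and intersections, so this recursion is effective.

The set $K:=\bigcap_mE_m$ is thus nonempty, compact and co-c.e. It is the intersection of all open and closed subsets of $\mathcal S\cap H$ that contain a given point of $K$. In a compact Hausdorff space, such an intersection is connected. □

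A connected planar set need not contain a computable point. The following weaker property is enough for us.

**Lemma 5.4** *Let $K\subset\mathbb R^2$ be nonempty, connected, compact and co-c.e. Then there is a computable point $y$ such that all four closed axis-parallel rays starting at $y$ meet $K$.*

**Proof.** We may assume that $K$ has no computable point. Then $K$ is not contained in a horizontal line, since it would be convex and the proof of Proposition 2.3 would apply. By Lemma 2.2 (b), a rational axis-parallel line that meets $K$ does so in at least two points.

Choose a rational height $d$ attained by $K$, and a rational $c$ strictly between the first coordinates of two points of $K$ at this height. By connectedness, $K$ meets the vertical line through $(c,d)$. Let $t^-<t^+$ be the least and greatest heights of $K$ on that line. If $t^-\le d\le t^+$, take $y:=(c,d)$. Otherwise, after a reflection, we may assume that $d>t^+$.

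Fix a rational $t_0\in(t^-,t^+)$. For $t\in[t_0,d]$, the southward ray from $(c,t)$ meets $K$. Let $V_E,V_W,V_N$ be the sets of those $t\in[t_0,d]$ for which the eastward, westward or northward ray, respectively, misses $K$. These sets are c.e. and relatively open, with $d\in V_N$ and $t_0\notin V_N$. If $t_0\notin V_E\cup V_W$, take $y:=(c,t_0)$. By symmetry, it remains to treat $t_0\in V_E$.

We have $V_E\cap V_W=\emptyset$, because $K$ attains every height in $[t_0,d]$. We also have $V_E\cap V_N=\emptyset$. Indeed, the eastward and northward rays from $(c,t)$ bound a closed quadrant which contains a point of $K$ at height $d$, but not the point $(c,t^-)$. So $K$ meets one of these two rays.

Lemma 2.2 (c), applied to $V_E$ and $V_W\cup V_N$, gives a computable $t$ outside all three sets. Take $y:=(c,t)$. □

We can now prove that the example of Section 3 has the least possible dimension.

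**Theorem 5.5** *Let $n\le3$, and let $F:\mathbb R^n\to\mathbb R^n$ be a computable $P_0$-function such that $\mathcal S$ is nonempty and bounded. Then NCP($F$) has a computable solution.*

**Proof.** By appending components $F_i(x):=x_i$, we may assume that $n=3$. By Lemma 2.2 (b), we may assume that $\mathcal S$ has no isolated point. After a permutation of coordinates, Proposition 5.3 gives a rational $c$ and a nonempty, connected, co-c.e. compact set $K\subset\mathbb R^2$ with $\{c\}\times K\subset\mathcal S$.

Take $y$ from Lemma 5.4. If $(c,y)\in\mathcal S$, we are done. Otherwise, for each $j\in\{2,3\}$, the function $G$ has zeros of the form $(c,y)+\theta\mathbf e_j$ with both positive and negative $\theta$. We claim that

$$t=c\quad\text{or}\quad(t-c)\,G_1(t,y)<0\qquad\Longrightarrow\qquad G_2(t,y)=G_3(t,y)=0. \tag{7}$$

To see this, apply the $P_0$-property to $(t,y)$ and one of these zeros. The two points differ at most in the coordinates $1$ and $j$, and the hypothesis of (7) rules out the index 1. Thus $-\theta\,G_j(t,y)\ge0$. Since $\theta$ can have either sign, $G_j(t,y)=0$.

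In particular, $G_1(c,y)\ne0$. Suppose that $G_1(c,y)>0$. On the interval $[-1,c]$, consider the c.e. relatively open sets

$$V_1:=\{t \mid G_1(t,y)>0\},\qquad V_0:=\{t \mid G_1(t,y)<0\ \text{ or }\ G_2(t,y)\ne0\ \text{ or }\ G_3(t,y)\ne0\}.$$

They are disjoint by (7). We have $c\in V_1$, and $-1\in V_0$ because $G_1(x)\le x_1$. Lemma 2.2 (c) gives a computable $t$ in neither set. Then $G(t,y)=0$, so $(t,y)\in\mathcal S$.

If $G_1(c,y)<0$, the same argument applies on $[c,L+1]$ with the signs reversed. □

## 6 Final Remarks

Among computable $P_0$ complementarity problems with a nonempty and bounded solution set, a computable solution is guaranteed exactly when $n\le3$. Example 2.5 shows that boundedness is needed already for $n=2$. Proposition 2.3 shows that the $C^\infty$ smoothness of the four-dimensional example cannot be improved to analyticity.

The convergence theorem of [7] applies to our example and gives $\operatorname{dist}(x^k|\mathcal S)\to0$. By Theorem 4.3, no effective choice of parameters, regularizing term or method can add a computable rate. Any such improvement therefore needs further assumptions on $F$. This limitation concerns the distance to $\mathcal S$ in the Turing model. It does not concern the residual, which can be brought below any given tolerance in finitely many steps.

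The proof of Theorem 5.5 uses finitely much information about the individual problem, such as the hyperplane in Proposition 5.3. It does not give one algorithm for all three-dimensional problems, and no such algorithm exists even for monotone problems in one variable; see [12]. It would be interesting to know how much information of this kind is necessary for $n=2$ and $n=3$.
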